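# Symmetric Nonnegative Inverse Eigenvalue Problems Are Universal with Three Eigenpairs but Not with Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set of symmetric nonnegative $n$-by-$n$ matrices with $p$ prescribed eigenpairs. For $p=2$, we show that solvability can be decided, and a solution found, in a number of arithmetic operations polynomial in $n$. Moreover, a bounded solution set of dimension $d$ has at most $9d$ facets. For $p=3$, we show that every polytope is affinely isomorphic to a solution set. The eigenvalues can be fixed in advance as any nonzero numbers with $\lambda_1>|\lambda_2|,|\lambda_3|$, unless $\lambda_2=\lambda_3>0$, and the first eigenvector can be taken strictly positive. For such an eigenvector the exception is necessary. A $d$-dimensional polytope with $m$ facets is realized with $n=O(md)$. Consequently, in the real number model with square roots, three eigenpairs can be handled in polynomially many operations if and only if general linear feasibility can. For rational data, the problem with three eigenpairs is P-complete.

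**Keywords.** Symmetric nonnegative matrix, inverse problem, partial eigendata, universality, linear programming, martingale coupling.

**AMS subject classifications.** 15A29, 52B12, 65F18, 90C05

## 1 Introduction

In an inverse eigenvalue problem, a structured matrix is recovered from spectral information; see [7] for the theory and its applications. Measurements usually provide only a few eigenpairs, even for a large model. It is therefore natural to ask whether a bounded number of eigenpairs makes the problem simple. We consider this question for the following problem of Bai, Serra-Capizzano and Zhao [3, Section 4.1].

**SNIEP.** Given $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $X\in\mathbb R^{n\times p}$, find a symmetric, entrywise nonnegative matrix $A$ with $AX=X\Lambda$.

In [3], an explicit solvability criterion is given for the equation without the sign and symmetry constraints. The nonnegative problem is treated by a nonsmooth Newton-type method, which converges quadratically under a nonsingularity assumption and carries over to the SNIEP. In the reported tests for the SNIEP, the iteration count hardly depends on $n$ or $p$. An alternating direction method was developed in [16].

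These results leave open whether the SNIEP with fixed $p$ has an exact solvability test, or an exact algorithm, whose cost is polynomial in $n$ alone. Without symmetry the answer is yes. The rows of $A$ then decouple, and each can be chosen with at most $p$ nonzero entries.

In this paper we show that the symmetric problem changes its nature between $p=2$ and $p=3$.

- For $p=2$, it reduces to a piecewise linear equation that is solved exactly in at most $n^2+1$ steps. Bounded solution sets have few facets. For example, none is a polygon with $19$ sides (Theorem 2.5).
- For $p=3$, every polytope is a solution set, even with suitable fixed eigenvalues and a strictly positive first eigenvector (Theorem 3.5). No entries or lower bounds are prescribed. An exact method with a polynomial operation count would therefore solve Smale's ninth problem [15], in the version that allows square roots (Corollary 4.1).

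Our universality theorem follows the pattern of those of De Loera and Onn [10] for three-way transportation polytopes and of Průša and Werner [14] for local marginal polytopes. Among spectral results, the closest is due to Babecki and Shiroma [1], who realize every polytope as an eigenpolytope of a weighted graph. There the polytope is the convex hull of the rows of an eigenvector matrix, so the number of eigenvectors grows with its dimension. Babecki, Steinerberger and Thomas [2] describe the Laplacians of weighted subgraphs sharing their first $k$ eigenpairs as the intersection of a polyhedron and a spectrahedron. Borobia and Canogar [5] prove NP-hardness when the whole spectrum, but no eigenvector, is prescribed.

We know of no earlier universality or hardness result for the SNIEP with bounded $p$. The result for $p=2$ is also not an instance of the algorithm in [9] for linear programs with two nonzero entries per column, since here an unknown occurs in up to four equations.

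We use the following notation. Inequalities between matrices are entrywise, $\circ$ is the Hadamard product, and $\mathbf e_j$ is a coordinate vector. The positive and negative parts of $Z$ are $Z_+$ and $Z_-$, so that $Z=Z_+-Z_-$. For $s\in\mathbb R^2$ we write $\hat s=(1,s^T)^T$. We put
$$\mathcal S(X,B):=\{A\in\mathbb R^{n\times n}: A=A^T\ge0,\ AX=B\}.$$
A polytope is a bounded polyhedron. An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers.

Section 2 treats two eigenpairs, and Section 3 proves universality for three. In Section 4 we derive the complexity consequences and discuss the other symmetric problems of [3].

## 2 Two Eigenpairs

In this section we show that a solvable problem with two eigenpairs leads to a canonical matrix, which can be computed by pivoting. The use of local rearrangements is inspired by the left-curtain coupling of Beiglböck and Juillet [4]. The pivoting is in the spirit of Chandrasekaran's method for complementarity problems with Z-matrices [6].

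Let $X,B\in\mathbb R^{n\times2}$. Until Theorem 2.5 we assume that the range of $X$ contains a vector $x>0$. After multiplying $X$ and $B$ on the right by a nonsingular matrix, $x$ is the first column of $X$. With $D=\operatorname{diag}(x)$, replace $(A,X,B)$ by $(DAD,D^{-1}X,DB)$. After a permutation, the rows of $X$ are $(1,t_j)$ with $t_1\le\dots\le t_n$. Define the polytope
$$\mathcal T:=\{W\in\mathbb R^{n\times n}: W\ge0,\ WX=B,\ W^TX=B\}.$$
Then
$$\mathcal S(X,B)=\{(W+W^T)/2: W\in\mathcal T\}.\tag{1}$$

Add two auxiliary points $t_0<t_1$ and $t_{n+1}>t_n$, and extend vectors in $\mathbb R^n$ by zeros. A *class* is a maximal set of indices with the same value of $t$.

**Definition 2.1** *A move at $j\in\{1,\dots,n\}$ is a vector of one of the forms*
$$\mathbf e_l-\mathbf e_j\qquad(l>j,\ t_l=t_j),$$
$$\theta\mathbf e_k+(1-\theta)\mathbf e_l-\mathbf e_j\qquad(t_k<t_j<t_l,\ \ \theta t_k+(1-\theta)t_l=t_j).$$
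*A vector $\omega\ge0$ covers $j$ if its support contains that of $u_+$ for some move $u$ at $j$. A matrix $W\in\mathcal T$ is uncrossed if there is no pair $(i,j)$ such that row $i$ covers $j$ and column $j$ covers $i$.*

Moves are orthogonal to the vectors $(1)_j$ and $(t_j)_j$. Put $q_j=t_j^2+\eta j$, with $\eta>0$ so small that $q^Tu>0$ for every move $u$.

Suppose that column $j$ of $W\in\mathcal T$ covers $i$ by a move $u$, and that row $i$ covers $j$ by a move $v$. The negative entries of $uv^T$ then lie in the support of $W$. Hence, for small $\sigma>0$,
$$W+\sigma uv^T\in\mathcal T\quad\text{and}\quad q^T(W+\sigma uv^T)q>q^TWq.\tag{2}$$

The set $\mathcal T$ is empty unless each row of $B$ has the form $\mu_i(1,c_i)$ with $\mu_i\ge0$ and $t_1\le c_i\le t_n$. Assume this, and define $W^0\ge0$ with $W^0X=B$ as follows. If $c_i$ is the value of a class, row $i$ is supported on the first index of that class. Otherwise it is supported on the first indices of the two consecutive classes whose values enclose $c_i$.

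We single out one move $u_j$ at each $j$. If $j$ is not last in its class, let $u_j=\mathbf e_{j+1}-\mathbf e_j$. Otherwise let $u_j$ be the move of the second form in which $k$ and $l$ are the first indices of the preceding and following classes.

Let $L\in\mathbb R^{n\times n}$ have rows $-u_j^T$, with the coordinates $0$ and $n+1$ deleted. Then $L=I-P$ with $P\ge0$. Put $\zeta_j=1+\max_{0\le l\le n+1}q_l-q_j>0$. We have $(L\zeta)_j\ge q^Tu_j>0$, that is,
$$P\zeta<\zeta.\tag{3}$$
Thus $L$ is nonsingular and $L^{-1}\ge0$. In particular, $u_1,\dots,u_n$ form a basis of the subspace of $\mathbb R^{n+2}$ orthogonal to $(1)_j$ and $(t_j)_j$.

**Lemma 2.2** *If $W\ge0$ and $WX=B$, then $W=W^0-RL$ with $R\ge0$. Moreover, $R_{ij}>0$ only if row $i$ of $W$ covers $j$.*

**Proof:** Let $\omega$ and $\omega^0$ be the $i$th rows of $W$ and $W^0$, and write $\omega-\omega^0=\sum_jR_{ij}u_j$.

Suppose that $j$ is last in its class. The vector $((t_l-t_j)_+)_l$ has positive inner product with $u_j$ and is orthogonal to every other $u_k$. Also, $t\mapsto(t-t_j)_+$ is affine on the interval spanned by the support of $\omega^0$. Hence $R_{ij}$ is a positive multiple of
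$$\sum_l\omega_l(t_l-t_j)_+-\Big(\sum_l\omega_l(t_l-t_j)\Big)_+.$$
This number is nonnegative. It is positive only if $\omega$ has mass strictly on both sides of $t_j$, in which case $\omega$ covers every index of the class.

Now let $j<j'$, where $j'$ is last in the class of $j$. Taking the inner product with the indicator vector of $\{j+1,\dots,j'\}$ gives
$$R_{ij}=R_{ij'}+\omega_{j+1}+\dots+\omega_{j'}.$$
Both assertions follow. □

**Lemma 2.3** *The equation*
$$\Phi(Z):=Z_+L-L^TZ_-=W^0-(W^0)^T\tag{4}$$
*has exactly one solution $Z\in\mathbb R^{n\times n}$. It can be computed in at most $n^2+1$ steps, each of which solves one linear system of order $n^2$.*

**Proof:** Let $E$ be the matrix of all ones. For $0\le\Theta\le E$ define
$$M_\Theta(H):=(\Theta\circ H)L+L^T((E-\Theta)\circ H).$$
The operator $\mathrm{id}-M_\Theta$ preserves nonnegativity. By (3), it maps $\mathbf e_i\mathbf e_j^T$ to a matrix $H$ with
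$$\zeta^TH\zeta=\Theta_{ij}\zeta_i(P\zeta)_j+(1-\Theta_{ij})(P\zeta)_i\zeta_j<\zeta_i\zeta_j.$$
It is therefore a strict contraction for the norm $\sum\zeta_i\zeta_j|H_{ij}|$. So $M_\Theta$ is invertible, and its inverse preserves nonnegativity. For any $Z,Z'$ we have $\Phi(Z)-\Phi(Z')=M_\Theta(Z-Z')$ for some such $\Theta$. Thus $\Phi$ is injective.

To solve (4), start from $Z=-L^{-T}(W^0)^T\le0$ and $\tau=0$, and maintain the equation $\Phi(Z)=\tau W^0-(W^0)^T$. At each step, let $\Theta$ be the indicator matrix of the nonnegative entries of $Z$, and compute $H=M_\Theta^{-1}(W^0)\ge0$. Replace $(Z,\tau)$ by $(Z+\sigma H,\tau+\sigma)$, where $\sigma\le1-\tau$ is the largest step for which no negative entry becomes positive.

On this segment $\Phi=M_\Theta$, so the equation is maintained. Each step reaches $\tau=1$ or reduces the number of negative entries. □

**Proposition 2.4** *Let $Z$ solve (4) and put $W^*=W^0-Z_+L$. If $\mathcal T\ne\emptyset$, then $W^*$ belongs to $\mathcal T$ and is its only uncrossed element.*

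**Proof:** By (2), a maximizer of $q^TWq$ on $\mathcal T$ is uncrossed. Let $W$ be any uncrossed element. Lemma 2.2 gives $W=W^0-RL$ and $W^T=W^0-R'L$, with $R,R'\ge0$ and $R_{ij}R'_{ji}=0$ for all $i,j$. Therefore $R-(R')^T$ has positive part $R$ and solves (4). By Lemma 2.3, $W=W^*$. □

We can now state the result for two eigenpairs, without the standing assumption on $X$.

**Theorem 2.5** *Let $X,B\in\mathbb R^{n\times2}$.*

*(a) If $\mathcal S(X,B)$ is a nonempty polytope of dimension $d\ge1$, then it has at most $9d$ facets.*

*(b) Suppose that $B=X\Lambda$ with $\Lambda$ diagonal, or that the range of $X$ contains a strictly positive vector. Then $O(n^8)$ operations suffice to find an element of $\mathcal S(X,B)$ or to decide that there is none.*

**Proof:** (a) If $v\ge0$, $v\neq0$ and $X^Tv=0$, then $vv^T$ is a recession direction of $\mathcal S(X,B)$. Hence no such $v$ exists. By Gordan's theorem the range of $X$ contains a strictly positive vector, and the preceding analysis applies.

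Let $\mathcal D$ be the linear space parallel to the affine hull of $\mathcal T$. Let $\mathcal V$ be the span of those products $uv^T$ of moves that belong to $\mathcal D$. For $W\in\mathcal T$, maximize $q^TW'q$ over $W'\in(W+\mathcal V)\cap\mathcal T$. By (2) a maximizer is uncrossed, so it equals $W^*$. Thus $W-W^*\in\mathcal V$ for all $W\in\mathcal T$, and $\mathcal D=\mathcal V$.

By (1), the linear space parallel to $\mathcal S(X,B)$ has a basis of $d$ matrices $uv^T+vu^T$. Each has at most nine nonzero entries on or above the diagonal. So at most $9d$ of the inequalities $A_{ij}\ge0$, $i\le j$, are nonconstant on the affine hull of $\mathcal S(X,B)$.

(b) If the range of $X$ contains a strictly positive vector, one is found by eliminating a variable from the two-variable system $Xc>0$. Normalize the data, check the necessary condition on $B$, compute $W^*$, and test whether $W^*\in\mathcal T$. With Gaussian elimination this takes $O(n^8)$ operations. Proposition 2.4 and (1) give the claim.

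Now let $B=X\Lambda$ with $X$ arbitrary. Choose $v\ge0$ with $X^Tv=0$ and with maximal support $\mathcal K$. This takes $O(n^3)$ operations, since the cone of such vectors is generated by vectors with at most three nonzero entries.

If $A$ is a solution, then $Av\ge0$ and $X^TAv=\Lambda X^Tv=0$. So $Av$ is supported in $\mathcal K$, and $A$ is block diagonal with respect to $\mathcal K$ and its complement. On $\mathcal K$ it suffices to find a symmetric solution of the linear equations and to add a large multiple of $vv^T$. On the complement, Gordan's theorem returns us to the case already treated. □

## 3 Three Eigenpairs

In this section we prove the universality theorem. We first represent a given polytope by couplings of two measures in the plane. We then construct an auxiliary matrix of order four, and use it to turn the couplings into the solutions of an SNIEP.

### 3.1 Martingale Couplings in the Plane

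Let $c_i$ $(i\in\mathcal I)$ and $s_j$ $(j\in\mathcal J)$ be finitely many points of $\mathbb R^2$, with masses $\mu_i,\nu_j>0$ such that
$$\sum_i\mu_i\hat c_i=\sum_j\nu_j\hat s_j.\tag{5}$$
Their set of *martingale couplings* is
$$\mathcal M:=\Big\{F\in\mathbb R^{\mathcal I\times\mathcal J}: F\ge0,\ \ \sum_iF_{ij}=\nu_j\ \ \forall j,\ \ \sum_jF_{ij}\hat s_j=\mu_i\hat c_i\ \ \forall i\Big\}.\tag{6}$$

Let $C\in\mathbb R^{m\times d}$ and $h\in\mathbb R^m$, with $m,d\ge1$, satisfy
$$\mathcal Q:=\{z\in\mathbb R^d: Cz\le h\}\subseteq[-1,1]^d.\tag{7}$$
The set $\mathcal Q$ may be empty. Every polytope is affinely isomorphic to a set of this form. After scaling the inequalities, we may assume that $|h_r|+\sum_k|C_{rk}|\le1/2$ for every $r$.

**The cells.** Cut the rectangle $\Omega=[0,2d+1]\times[-1,2m+1]$ along the lines $x\in\mathbb Z$, $y\in\mathbb Z$ and $x\pm y\in2\mathbb Z+1$. This divides each unit square into two triangles.

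For $1\le k\le d$ and $1\le r\le m$, let $v_O=(2k-1,2r-1)$. Let $v_W,v_E,v_S,v_N$ be its western, eastern, southern and northern lattice neighbors. We subdivide three triangles $(v_O,v_1,v_2)$ at $v_O$, each with a parameter $\beta\in[1/2,3/2]$:
$$(v_1,v_2,\beta)=(v_W,v_S,1),\quad(v_W,v_N,1),\quad(v_E,v_S,1-C_{rk}).\tag{8}$$

For a vector $a\in\mathbb R^3$ with positive first entry, let $[a]$ be the point $s$ with $\hat s$ parallel to $a$. In each of the triangles (8), put
$$g_0=4\hat v_O,\quad g_1=\hat v_1,\quad g_2=\hat v_2/\beta,\quad g=g_0+g_1+g_2,\quad a_l=g+g_l\quad(l=0,1,2).$$
The inner triangle $[a_0][a_1][a_2]$ and the three legs $[g_l][a_l]$ divide the triangle into four convex cells. Let $\mathcal I$ be the set of all cells of the resulting subdivision of $\Omega$.

**The points.** The points $s_j$, $j\in\mathcal J$, are placed on the edges as follows.

1. Edges in $\partial\Omega$ and the legs $[g_0][a_0]$ carry no point.
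2. For $l=1,2$, each leg $[g_l][a_l]$ carries the single point $[g_l+a_l]$. Each edge $[a_1][a_2]$ carries the single point $[a_1+a_2]$.
3. For $1\le k\le d$ and $0\le r\le m$, the edge from $(2k-1,2r)$ to $(2k,2r)$ carries its midpoint.
4. Every other edge carries its two trisection points.

There are $O(md)$ cells and points. Call $(i,j)$ *incident* if $s_j$ lies on cell $i$. A *stress* is a real matrix $N$, supported on incident pairs, such that $\sum_iN_{ij}=0$ for all $j$ and $\sum_jN_{ij}\hat s_j=0$ for all $i$.

The next proof represents stresses by potentials, as in the Maxwell–Cremona correspondence [8]. The triangles (8) act as a linear version of the planar crossover made from three additions [13].

**Lemma 3.1** *There are a linear isomorphism $z\mapsto N(z)$ from $\mathbb R^d$ onto the space of stresses and an absolute integer constant $K\ge1$ with the following properties.*

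*(a) $|N_{ij}(z)|\le K$ for all $z\in[-1,1]^d$.*

*(b) For $1\le r\le m$ there is an incident pair $(i_r,j_r)$ with $N_{i_rj_r}(z)=-(Cz)_r$. The points $s_{j_r}$ lie on distinct edges, each of which carries two points.*

**Proof:** Given a stress, assign to each oriented interior edge $v\to v'$ the vector $\sum_{s_j\in vv'}N_{ij}\hat s_j$, where $i$ is the cell on its left. Assign zero to boundary edges. These vectors change sign with the orientation and sum to zero around each cell. Since $\Omega$ is simply connected, they equal $\Psi_{v'}-\Psi_v$ for a unique $\mathbb R^3$-valued function $\Psi$ on the vertices that vanishes on $\partial\Omega$. It satisfies
$$\Psi_{v'}-\Psi_v\in\operatorname{span}\{\hat s_j:s_j\in vv'\}\quad\text{for every edge }vv'.\tag{9}$$
The vectors $\hat s_j$ on one edge are linearly independent. Hence every $\Psi$ that vanishes on $\partial\Omega$ and satisfies (9) comes from exactly one stress. We determine all such $\Psi$.

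Let $v,v',v''$ be the vertices of a triangle of the original triangulation. If $\Psi_v\in\mathbb R\hat v$ and $\Psi_{v'}\in\mathbb R\hat v'$, then (9) gives
$$\Psi_{v''}\in\operatorname{span}(\hat v,\hat v'')\cap\operatorname{span}(\hat v',\hat v'')=\mathbb R\hat v''.$$
Propagating from the boundary, we get $\Psi_v=\kappa_v\hat v$ at every lattice point, with $\kappa=0$ on $\partial\Omega$. Original edges with two points impose nothing more. The edges in item 3 impose exactly
$$\kappa_{(2k,2r)}=-\kappa_{(2k-1,2r)}.\tag{10}$$

Consider a subdivided triangle. Write the values of $\Psi$ at its corners as $k_lg_l$, so that $k_0=\kappa_{v_O}/4$, $k_1=\kappa_{v_1}$ and $k_2=\beta\kappa_{v_2}$. The conditions on the legs say that
$$\Psi_{[a_0]}=k_0g_0,\qquad\Psi_{[a_l]}=k_lg_l+\sigma_l(g_l+a_l)\quad(l=1,2)$$
for some scalars $\sigma_l$.

The vectors $a_0,a_1,a_2$ form a basis with sum $4g$. Modulo $\operatorname{span}(a_0,a_l)$ we thus have $g_0\equiv g_l\equiv-g\not\equiv0$. So the condition on the edge $[a_0][a_l]$ is $\sigma_l=k_0-k_l$, which gives
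$$\Psi_{[a_l]}=(2k_0-k_l)a_l-k_0g\qquad(l=1,2).$$
The difference of these two vectors is a multiple of $a_1+a_2$ if and only if $4k_0=k_1+k_2$. Therefore $\Psi$ extends to the inner vertices, and does so uniquely, if and only if
$$\kappa_{v_O}=\kappa_{v_1}+\beta\kappa_{v_2}.$$
For the three triangles (8), these relations are equivalent to
$$\kappa_{v_O}=\kappa_{v_W}+\kappa_{v_S},\qquad\kappa_{v_N}=\kappa_{v_S},\qquad\kappa_{v_E}=\kappa_{v_W}+C_{rk}\kappa_{v_S}.\tag{11}$$

The solutions of (10) and (11) that vanish on $\partial\Omega$ are freely parametrized by $z_k=\kappa_{(2k-1,0)}$. Indeed,
$$\kappa_{(2k-1,2r)}=z_k,\qquad\kappa_{(2k,2r-1)}=\sum_{l\le k}C_{rl}z_l,$$
and (10) and the first relation in (11) give the remaining values. This defines $N(z)$.

For $z\in[-1,1]^d$ we have $|\kappa_v|\le2$. Each entry of $N(z)$ is a linear form in at most three values of $\kappa$. Its coefficients are invariant under translations of the plane and depend continuously on $\beta\in[1/2,3/2]$. Only finitely many shapes of original triangles occur, and (a) follows.

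For (b), take the edge from $v=(2d,2r-1)$ to the boundary point $v'=(2d+1,2r-1)$. Let $s,s'$ be its trisection points, in this order. Then
$$\Psi_v-\Psi_{v'}=(Cz)_r\hat v=(Cz)_r(2\hat s-\hat s').$$
Let $i_r$ be the cell below this edge and let $s_{j_r}=s'$. □

The set (6) has no support constraints. We enforce them through a convex function, a mechanism familiar from the decomposition of martingale couplings [11].

**Proposition 3.2** *From $(C,h)$ one can compute, in $O(md)$ operations, points and positive masses satisfying (5) for which there is an affine bijection $z\mapsto F(z)$ from $\mathcal Q$ onto $\mathcal M$. It satisfies $F_{i_rj_r}(z)=h_r-(Cz)_r$.*

**Proof:** Let $F^0_{i_rj_r}=h_r$, let $F^0_{ij}=K$ on all other incident pairs, and let $F^0_{ij}=0$ elsewhere. Define
$$\nu_j=\sum_iF^0_{ij},\qquad\mu_i\hat c_i=\sum_jF^0_{ij}\hat s_j.$$
Every point lies on two cells, and every cell carries a point. Since $|h_r|\le1/2$, Lemma 3.1(b) shows that all $\mu_i$ and $\nu_j$ are positive. Equation (5) is immediate.

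Let $\psi_0$ be the sum of the distances to the cutting lines that meet $\Omega$. On a subdivided triangle, write $\hat s=\sum_l\tau_lg_l$ and put
$$\chi(s)=-\min\{\tau_0,\ \tau_1,\ \tau_2,\ (\tau_0+\tau_1+\tau_2)/4\}.$$
This function is convex on the triangle and vanishes on its boundary. Its maximal affine pieces are the four cells. Put $\chi=0$ on the other triangles.

For small $\eta>0$, the function $\psi=\psi_0+\eta\chi$ is continuous, is affine on each cell, and has a strictly convex crease along every interior edge. Hence $\psi$ is convex. Its affine piece $\ell_i$ on cell $i$ satisfies $\ell_i\le\psi$ on $\Omega$, with equality exactly on that cell.

Any real matrix $F$ obeying the equations in (6) satisfies
$$\sum_{i,j}F_{ij}\big(\psi(s_j)-\ell_i(s_j)\big)=\sum_j\nu_j\psi(s_j)-\sum_i\mu_i\ell_i(c_i).$$
Taking $F=F^0$ shows that the right side is zero. Thus every $F\in\mathcal M$ is supported on incident pairs, and $F=F^0+N(z)$ for a unique $z$. The inequalities $F_{i_rj_r}\ge0$ give $z\in\mathcal Q$. Conversely, $z\in\mathcal Q$ implies $F^0+N(z)\ge0$ by (7) and Lemma 3.1. □

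### 3.2 An Auxiliary Matrix of Order Four

Call $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ *admissible* if
$$\lambda_1>|\lambda_2|>0,\qquad\lambda_1>|\lambda_3|>0,\tag{12}$$
and it is not the case that $\lambda_2=\lambda_3>0$.

**Lemma 3.3** *Let $\Lambda$ be admissible. There exist vectors $y_1,\dots,y_4\in\mathbb R^3$ with positive first entries, numbers $\delta_1,\dots,\delta_4>0$, vectors $\alpha,\gamma\in\mathbb R^3$, and a symmetric matrix $\Gamma$ with sign pattern*
$$\begin{bmatrix}0&+&0&0\\+&0&+&+\\0&+&+&+\\0&+&+&+\end{bmatrix}\tag{13}$$
*such that $\delta_1=\Gamma_{12}=1$ and the following hold.*

*(i) $\sum_l\Gamma_{kl}y_l=\delta_k\Lambda y_k$ for all $k$, and $\sum_k\delta_ky_ky_k^T$ is diagonal.*

*(ii) The vectors $y_1,y_3,y_4$ form a basis, $\alpha^Ty_1=1$, $\alpha^Ty_3=\alpha^Ty_4=0$, and $\alpha$ has no zero entry.*

*(iii) $\gamma^Ty_k>0$ for $k=1,3,4$, and $(\alpha^Ty_2)(\gamma^Ty_2)<0$.*

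*If $\Lambda$ is rational, all these data can be chosen rational.*

**Proof:** We shall choose a number $\lambda_4<\lambda_1$, different from $0,\lambda_2,\lambda_3$, and weights $w_1,\dots,w_4>0$ with
$$\sum_rw_r=1,\qquad\sum_rw_r\lambda_r=\sum_rw_r\lambda_r^3=0.\tag{14}$$
Put $D=\operatorname{diag}(\lambda_1,\dots,\lambda_4)$, $o_1=(\sqrt{w_r})_r$ and $o_2=Do_1/\|Do_1\|$. These two vectors are orthonormal. For any completion to an orthogonal matrix $V=[o_1,o_2,o_3,o_4]$, the matrix $A_0=V^TDV$ has the zeros shown in (13). We first arrange that its other entries are positive. By the symmetry between $\lambda_2$ and $\lambda_3$, there are two cases.

*Case 1: $\lambda_2<0$.* Choose $\lambda_4\in(0,|\lambda_2|)\setminus\{\lambda_3\}$ with $\tau:=\lambda_1+\lambda_2+\lambda_4>|\lambda_3|$. Temporarily set $w_3=0$. Since $\lambda_4^2<\lambda_2^2<\lambda_1^2$, the system (14) has a solution with $w_1,w_2,w_4>0$.

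Let $o$ be a unit vector orthogonal to $o_1,o_2,\mathbf e_3$. Taking the trace of $D$ on $\mathbf e_3^\perp$ gives $o^TDo=\tau$. The vectors $o_1,Do_1,D^2o_1$ are independent, so we can choose the sign of $o$ to make $o^TDo_2>0$. With $o_{3},o_4=(o\pm\mathbf e_3)/\sqrt2$, the entries $(2,3)$ and $(2,4)$ of $A_0$ are positive. The entries of its trailing $2$-by-$2$ block are $(\tau\pm\lambda_3)/2>0$.

Now give $w_3$ a small positive value. Solve the two homogeneous equations in (14) for $w_1,w_2$, which is possible because $\lambda_1^2\ne\lambda_2^2$, and renormalize. Adjust $o_3,o_4$ by the Gram–Schmidt process. All strict inequalities persist.

*Case 2: $\lambda_1>\lambda_2>\lambda_3>0$.* Take $\lambda_4=-\lambda_2$. Since $\lambda_3^2<\lambda_4^2<\lambda_1^2$, the system (14) has a positive solution. Orthonormalizing $o_1,Do_1,D^2o_1,D^3o_1$ makes $A_0$ tridiagonal with positive off-diagonal entries.

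The leading $2$-by-$2$ block has one eigenvalue of each sign, and its Schur complement equals the trailing block. As $A_0$ has three positive eigenvalues, the trailing block is positive definite. So all its entries are positive. The fourth row of $V$ is an eigenvector for the smallest eigenvalue of $A_0$, and hence its entries strictly alternate in sign. A small rotation of $o_3,o_4$ makes the entry $(2,4)$ of $A_0$ positive and preserves all these strict signs.

In both cases, the first row of $V$ is positive by the Perron–Frobenius theorem. Use the inner product $\langle f,f'\rangle=\sum_rw_rf(r)f'(r)$ on $\mathbb R^4$, and define
$$f_1=(1,1,1,1)^T,\qquad f_2=Df_1,\qquad f_k=\operatorname{diag}(w)^{-1/2}o_k\quad(k=3,4).$$
This is an orthogonal basis. Put $\delta_k=1/\langle f_k,f_k\rangle$ and $\Gamma_{kl}=\delta_k\delta_l\langle Df_k,f_l\rangle$, and let $y_k$ consist of the first three entries of $f_k$. Then $\Gamma$ has the sign pattern of $A_0$, $\delta_1=\Gamma_{12}=1$, and
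$$\sum_l\Gamma_{kl}f_l=\delta_kDf_k,\qquad\sum_k\delta_kf_kf_k^T=\operatorname{diag}(w)^{-1}.$$
This proves (i). It also gives the dependence
$$\sum_k\delta_kf_k(4)\,y_k=0.\tag{15}$$
The $y_k$ span $\mathbb R^3$ and $f_2(4)=\lambda_4\ne0$, so $y_1,y_3,y_4$ form a basis.

Let $\alpha_r=w_r(1-\lambda_r/\lambda_4)\neq0$ for $r\le3$. Then $\alpha^Ty_k=\langle f_1-f_2/\lambda_4,f_k\rangle$. This proves (ii) and gives $\alpha^Ty_2=-1/(\delta_2\lambda_4)$.

In Case 1, (iii) holds with $\gamma=\mathbf e_1$. In Case 2 we have $\alpha^Ty_2>0$, and $f_2(4)$ and $f_4(4)$ have the same sign. By (15), the expansion of $y_2$ in the basis $y_1,y_3,y_4$ has a negative coefficient at $y_4$. So (iii) holds if $\gamma^Ty_1=\gamma^Ty_3=1$ and $\gamma^Ty_4$ is large.

Finally, if $\Lambda$ is rational, choose $\lambda_4$ and $w$ rational. Replace $f_3,f_4$ by a nearby rational orthogonal basis of $\{f_1,f_2\}^\perp$, and choose $\gamma$ rational. □

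### 3.3 The Universality Theorem

Fix an admissible $\Lambda$ and the data of Lemma 3.3. We replace the first index of $\Gamma$ by the set $\mathcal I$ and the second by $\mathcal J$. We keep two further indices $\mathcal H=\{3,4\}$, regarded as disjoint from both sets.

**Proposition 3.4** *Let $\mathcal M$ be given by (5) and (6), and let $n=|\mathcal I|+|\mathcal J|+2$. In $O(n)$ operations one can compute numbers $\pi_k>0$ and vectors $\xi_k\in\mathbb R^3$ with positive first entries, for $k\in\mathcal I\cup\mathcal J\cup\mathcal H$, with the following properties. The matrix $\sum_k\pi_k\xi_k\xi_k^T$ is diagonal and positive definite. Restriction to $\mathcal I\times\mathcal J$ is a bijection from the solution set of*
$$W=W^T\ge0,\qquad\sum_lW_{kl}\xi_l=\pi_k\Lambda\xi_k\quad\text{for all }k\tag{16}$$
*onto a fixed positive multiple of $\mathcal M$. Every solution $W$ is irreducible.*

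**Proof:** Scale the masses so that $\sum\mu_i=\sum\nu_j=1$. Scale all points by a common factor so that they lie in $[-\varepsilon,\varepsilon]^2$, which does not change $\mathcal M$. The constants in the $O(\varepsilon)$ terms below depend only on the fixed data of Lemma 3.3. So $\varepsilon$ can be fixed as a small rational number independent of $\mathcal M$.

*Step 1: the data.* Let $T=[y_2,\mathbf e_2,\mathbf e_3]$, which is nonsingular, and put $r_i=\Lambda^{-1}T\hat c_i$. Define
$$\xi_i=\frac{r_i}{\alpha^Tr_i},\quad\pi_i=\mu_i\,\alpha^Tr_i\quad(i\in\mathcal I),\qquad\xi_j=T\hat s_j,\quad\pi_j=\frac{\nu_j}{\alpha^T\Lambda\xi_j}\quad(j\in\mathcal J).$$
Lemma 3.3 gives $y_2=\Lambda y_1$ and $\alpha^T\Lambda y_2=1/\delta_2$. Hence
$$\xi_i=y_1+O(\varepsilon),\quad\pi_i=\mu_i(1+O(\varepsilon)),\quad\xi_j=y_2+O(\varepsilon),\quad\pi_j=\nu_j(\delta_2+O(\varepsilon)).$$

Let $G_{\mathcal I}=\sum_i\pi_i\xi_i\xi_i^T$ and $G_{\mathcal J}=\sum_j\pi_j\xi_j\xi_j^T$. Since $\alpha$ has no zero entry, there is a unique diagonal matrix $G$ with $G\alpha=(G_{\mathcal I}+G_{\mathcal J})\alpha$. By (i) and (ii), $G=\sum_k\delta_ky_ky_k^T+O(\varepsilon)$, which is positive definite. The matrix $G_{\mathcal H}:=G-G_{\mathcal I}-G_{\mathcal J}$ satisfies
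$$G_{\mathcal H}\alpha=0,\qquad G_{\mathcal H}=\delta_3y_3y_3^T+\delta_4y_4y_4^T+O(\varepsilon).$$
An $LDL^T$ factorization in the basis $y_3,y_4$ of $\alpha^\perp$ gives
$$G_{\mathcal H}=\pi_3\xi_3\xi_3^T+\pi_4\xi_4\xi_4^T,$$
where $\pi_k=\delta_k+O(\varepsilon)$ and $\xi_k=y_k+O(\varepsilon)\in\alpha^\perp$ for $k\in\mathcal H$. This completes the data, and $\sum_k\pi_k\xi_k\xi_k^T=G$.

*Step 2: an identity.* Put $\mathcal R=\mathcal I\cup\mathcal H$ and
$$\Xi:=(G_{\mathcal I}+G_{\mathcal H})\Lambda-\Lambda G_{\mathcal J}=G\Lambda-G_{\mathcal J}\Lambda-\Lambda G_{\mathcal J}.$$
This matrix is symmetric. By (5),
$$\Xi\alpha=\Lambda G_{\mathcal I}\alpha-G_{\mathcal J}\Lambda\alpha=T\Big(\sum_i\mu_i\hat c_i-\sum_j\nu_j\hat s_j\Big)=0.$$
Therefore $\Xi=\sum_{k,l\in\mathcal H}\Gamma'_{kl}\xi_k\xi_l^T$ for a unique symmetric $2$-by-$2$ matrix $\Gamma'$.

For any symmetric $W$, let $\rho_k=\sum_lW_{kl}\xi_l-\pi_k\Lambda\xi_k$. The entries between $\mathcal R$ and $\mathcal J$ cancel in the following difference:
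$$\sum_{k\in\mathcal R}\xi_k\rho_k^T-\sum_{j\in\mathcal J}\rho_j\xi_j^T=\sum_{k,l\in\mathcal R}W_{kl}\xi_k\xi_l^T-\sum_{j,j'\in\mathcal J}W_{jj'}\xi_j\xi_{j'}^T-\Xi.\tag{17}$$
The same identity holds for the data $(\Gamma,y_k,\delta_k)$, with $\mathcal I=\{1\}$ and $\mathcal J=\{2\}$, and there all residuals vanish. It follows that $\Xi=\sum_{k,l\in\mathcal H}\Gamma_{kl}y_ky_l^T+O(\varepsilon)$. Thus $\Gamma'_{kl}=\Gamma_{kl}+O(\varepsilon)>0$ for $k,l\in\mathcal H$.

*Step 3: solutions give couplings.* Let $W$ solve (16). Multiplying (17) by $\alpha^T$ on the left and by $\gamma$ on the right gives
$$\sum_{i\in\mathcal I,\ l\in\mathcal R}W_{il}\,\gamma^T\xi_l+\sum_{j,j'\in\mathcal J}W_{jj'}\big[-(\alpha^T\xi_j)(\gamma^T\xi_{j'})\big]=0.$$
All coefficients are positive by (iii). So $W$ vanishes on $\mathcal I\times\mathcal R$ and on $\mathcal J\times\mathcal J$. By (17), its block on $\mathcal H\times\mathcal H$ is $\Gamma'$.

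Let $F$ be its block on $\mathcal I\times\mathcal J$. Equation $i\in\mathcal I$ of (16) is now equivalent to $\sum_jF_{ij}\hat s_j=\mu_i\hat c_i$. Equation $j\in\mathcal J$ reads
$$W_{j3}\xi_3+W_{j4}\xi_4=\pi_j\Lambda\xi_j-\sum_iF_{ij}\xi_i.\tag{18}$$
Multiplication by $\alpha^T$ gives $\sum_iF_{ij}=\nu_j$. Hence $F\in\mathcal M$, and (18) shows that $F$ determines $W$.

*Step 4: couplings give solutions.* Let $F\in\mathcal M$. The right side of (18) lies in $\alpha^\perp$. Since $F\ge0$, it equals
$$\nu_j\big(\delta_2\Lambda y_2-y_1+O(\varepsilon)\big)=\nu_j\big(\Gamma_{23}y_3+\Gamma_{24}y_4+O(\varepsilon)\big).$$
So (18) defines positive numbers $W_{j3},W_{j4}$. Complete $W$ symmetrically with $F$, $\Gamma'$ and the zero blocks of Step 3.

Then $\rho_k=0$ for $k\in\mathcal I\cup\mathcal J$, and (17) reduces to $\xi_3\rho_3^T+\xi_4\rho_4^T=0$. Since $\xi_3$ and $\xi_4$ are independent, $\rho_3=\rho_4=0$. Thus $W$ solves (16).

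In the graph of $W$, every index of $\mathcal I$ has a neighbor in $\mathcal J$, and every index of $\mathcal J$ is adjacent to both indices of $\mathcal H$. So $W$ is irreducible. □

Combining the two propositions gives our main result.

**Theorem 3.5** *Fix an admissible $\Lambda$, and let $\mathcal Q$ be as in (7). There is a matrix $X\in\mathbb R^{n\times3}$, with $n=O(md)$, such that the following hold.*

*(a) The columns of $X$ are nonzero and orthogonal, and the first is strictly positive.*

*(b) There is an affine bijection $z\mapsto A(z)$ from $\mathcal Q$ onto $\mathcal S(X,X\Lambda)$. In particular, one set is empty if and only if the other is. Every $A(z)$ is irreducible, and each slack $h_r-(Cz)_r$ is a fixed positive multiple of one of its entries.*

*(c) The rows of $X$ are $\sqrt{\pi_k}\,\xi_k^T$, where all $\pi_k$ and $\xi_k$ are computed from $(C,h)$ in $O(md)$ operations. They are rational if $\Lambda$, $C$ and $h$ are rational.*

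**Proof:** Apply Proposition 3.2 and then Proposition 3.4, and define $X$ as in (c). The substitution $W_{kl}=\sqrt{\pi_k\pi_l}\,A_{kl}$ identifies $\mathcal S(X,X\Lambda)$ with the solution set of (16). Moreover, $X^TX=\sum_k\pi_k\xi_k\xi_k^T$. □

By Theorem 2.5(a), three is the least number of eigenpairs for which every polytope occurs. (The case $p=1$ is covered by repeating the column.) The next remarks show that the exception in the eigenvalues and the order of $n$ are also sharp.

**Remark 3.6** Suppose that $\lambda_1>\lambda_2=\lambda_3>0$ and that the first column $x$ of $X$ is strictly positive. If the SNIEP is solvable, the other columns are orthogonal to $x$. Then
$$\lambda_2I+(\lambda_1-\lambda_2)\frac{xx^T}{x^Tx}$$
is a strictly positive solution. So the solution set has dimension $k(k+1)/2$, where $k=n-\operatorname{rank}X$, and it is never a polygon. Thus, under (12) and with a strictly positive first eigenvector, admissibility is necessary and sufficient for universality.

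**Remark 3.7** Let $d\ge2$ and $m\ge2(d+1)$. The matrices $C$ for which $\{z:Cz\le(1,\dots,1)^T\}$ is a polytope with $m$ facets contain an open subset of $\mathbb R^{m\times d}$. Consider the pairs $(X,C)$ for which this polytope is affinely isomorphic to $\mathcal S(X,X\Lambda)$. For each order of $X$, they form a semialgebraic set whose fibers over $X$ have dimension at most $d(d+1)$.

If all these polytopes are realized with order at most $n$, it follows that $3n+d(d+1)\ge md$. Hence $n\ge md/6$.

## 4 Consequences and Extensions

In this section we draw the consequences for exact algorithms and consider the variants with lower bounds and with prescribed entries.

### 4.1 Exact Solvability Tests

Smale's ninth problem [15] asks whether feasibility of a real system of linear inequalities can be decided in a number of operations polynomial in its dimensions.

**Corollary 4.1** *Fix an admissible $\Lambda$, and count square roots as operations. The following are equivalent.*

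*(a) Solvability of the SNIEP with this $\Lambda$ can be decided in a number of operations polynomial in $n$, for all $X$ as in Theorem 3.5(a).*

*(b) Feasibility of every real system of linear inequalities can be decided in a number of operations polynomial in its dimensions.*

*The equivalence also holds without square roots if the SNIEP is presented in the scaled form (16).*

**Proof:** The SNIEP is a linear feasibility problem, so (b) implies (a).

Assume (a). Theorem 3.5 lets us test whether a list of vectors $c_k$ has a nonzero nonnegative dependence. Indeed, the set $\{z\ge0:\sum z_k=1,\ \sum z_kc_k=0\}$ is of the form (7).

General linear feasibility amounts to deciding whether a vector $b$ lies in the cone generated by $c_1,\dots,c_d$. Apply the test to $c_1,\dots,c_d,-b$. If there is no dependence, the answer is no. Otherwise delete vectors one at a time as long as a dependence remains. This yields a sublist having a dependence with all coefficients positive.

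If the sublist contains the last vector $-b$, the answer is yes. If not, it generates a linear subspace contained in the cone. Project all other vectors along this subspace, discard the sublist, and repeat. There are at most $d+1$ rounds.

The reduction to (16) uses no square roots, which proves the last assertion. □

This applies to any refinement of the Newton-type method of [3]. If such a method decided solvability exactly with polynomially many iterations, each of polynomial cost, then (b) would hold, even if the guarantee covered only one admissible triple of eigenvalues. The corollary does not concern the local convergence rate or the cost of reaching a fixed residual tolerance.

**Corollary 4.2** *Fix a rational admissible $\Lambda$. Deciding solvability of the SNIEP for rational $X\in\mathbb Q^{n\times3}$ is P-complete under NC reductions.*

**Proof:** The problem is in P because linear programming is. Feasibility of rational linear inequalities with variables in $[0,1]$ is P-complete, by the standard encoding of Boolean circuits [12]. Apply Theorem 3.5 to such a system. The data $\pi_k,\xi_k$ arise from a bounded number of rounds of rational arithmetic and iterated sums, so they are computable in NC.

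It remains to remove the square roots. Write $\pi_k=ab/b^2$ with positive integers $a,b$, and expand $ab$ in binary. Each power of two is a square or a sum of two squares. This gives $\pi_k=\sum_t\sigma_{kt}^2$ with polynomially many positive rationals $\sigma_{kt}$.

Let $X'$ be the rational matrix with rows $\sigma_{kt}\xi_k^T$. Then $X'=UX$, where $U\ge0$ and $U^TU=I$. A solution $A$ for $X$ gives the solution $UAU^T$ for $X'$. A solution $A'$ for $X'$ gives the solution $U^TA'U$ for $X$. □

### 4.2 Lower Bounds and Prescribed Entries

The symmetric problems in [3, Sections 4.2.2 and 4.3.2] add a lower bound $A\ge\underline A$ or prescribe some entries of $A$. Both contain the SNIEP, so the universality and hardness results for $p=3$ apply to them.

With a lower bound, the solution set is $\underline A+\mathcal S(X,X\Lambda-\underline AX)$. For $p=2$ it therefore obeys the facet bound of Theorem 2.5(a) whenever it is bounded, and the threshold for universality is again three. Theorem 2.5(b) solves this problem when the range of $X$ contains a strictly positive vector. We make no claim for two eigenpairs with prescribed entries, because the step (2) may change such an entry.
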